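# A short convergence proof for a distributed proximal method with fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekkarntrong, Arunrat and Nimana introduced a distributed proximal method for minimizing a sum of convex functions on $\mathbb{R}^k$. The feasible points are the common fixed points, within a compact convex set, of strongly quasi-nonexpansive operators that satisfy the demi-closedness principle. We give a short, self-contained proof of their convergence theorems for vanishing, nonsummable stepsizes, using one inequality and one passage to the limit. The proof also shows, without strict convexity, that the distance from the iterates to the solution set tends to zero. For positive averaging weights, the function minimized is the correspondingly weighted sum. Equal weights give the original statements, and an example shows that those statements need this correction for every other choice of weights.

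**MSC:** 47H09; 65K10; 90C25

**Keywords:** Convergence; Distributed optimization; Fixed point; Proximal method

## 1 Introduction

Consider the problem of minimizing a convex function $f:\mathbb{R}^k\to\mathbb{R}$ over a nonempty closed convex set $C$. When $C$ is simple, one can use the proximal method, which goes back to Martinet [10]:

$$x_{n+1}=\operatorname*{argmin}_{u\in C}\Big\{f(u)+\frac{1}{2\gamma_n}\|u-x_n\|^2\Big\}.$$

When $C$ is accessible only as the fixed point set of a nonexpansive operator $T$, and $f$ is smooth, Yamada's method [14] alternates gradient steps with applications of $T$:

$$x_{n+1}=T\big(x_n-\gamma_n\nabla f(x_n)\big).$$

In the distributed version of the problem, studied for example in [4, 7, 8, 12], the data are divided among users $i\in\mathcal I:=\{1,\dots,m\}$. We work under the assumptions of Ekkarntrong, Arunrat and Nimana [4]:

(A1) each $T_i:\mathbb{R}^k\to\mathbb{R}^k$ is $\rho_i$-strongly quasi-nonexpansive for some $\rho_i>0$ and satisfies the demi-closedness principle;

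(A2) each $f_i:\mathbb{R}^k\to\mathbb{R}$ is convex;

(A3) $X_0\subset\mathbb{R}^k$ is compact and convex, and $X:=X_0\cap\bigcap_{i\in\mathcal I}\operatorname{Fix}T_i$ is nonempty.

Their problem is

$$\text{minimize}\quad \sum_{i\in\mathcal I}f_i(x)\qquad\text{subject to}\quad x\in X, \tag{1}$$

with solution set $\mathcal S$. Their method, Algorithm 1 below, averages the users' proximal steps with weights $\omega_i$. Their main result [4, Theorem 3.2] asserts that, if $\gamma_n\to0$ and $\sum_n\gamma_n=+\infty$, then the iterates and the users' estimates have subsequences converging to a common point of $\mathcal S$. If some $f_i$ is also strictly convex, then [4, Theorem 3.3] asserts convergence of the whole sequences.

These statements need one correction. For positive weights, the method solves

$$\text{minimize}\quad F_\omega(x):=\sum_{i\in\mathcal I}\omega_if_i(x)\qquad\text{subject to}\quad x\in X, \tag{2}$$

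whose solution set we call $\mathcal S_\omega$. The weighted and unweighted sums are identified in the display preceding (13) in [4]. For equal weights this is harmless, since $\mathcal S_\omega=\mathcal S$. For every other weight vector, Section 4 gives a counterexample to the statements about $\mathcal S$. We prove both theorems for $\mathcal S_\omega$ and arbitrary positive weights, and we show in addition that $\operatorname{dist}(x_n,\mathcal S_\omega)\to0$ without strict convexity.

The proof in [4] has the same plan as that of Iiduka [7, Theorem 3.2]. It distinguishes whether or not the distances $\|x_n-y\|$ are eventually monotone. In each case it first proves asymptotic feasibility, and then obtains optimality through Lipschitz estimates. It uses Opial's property in one case and Maingé's lemma [9] in the other. A second line of work, due to Cabot [2], Solodov [13], and Helou and Simões [6], proves convergence of the distance to the solution set for related bilevel methods. In [6, Propositions 2 and 3], feasibility and optimality are again two successive stages, each with its own case distinction.

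Our simplification is to merge the two stages. We divide the feasibility residual by the stepsize and add it to the objective gap, measured at the users' own estimates. A telescoping sum shows that this single quantity has nonpositive lower limit, which gives feasibility and optimality along the same subsequence. No case distinction, Lipschitz constant, subdifferential calculus or auxiliary lemma on real sequences is needed.

The individual devices are known. Our descent inequality is a form of [4, Lemma 3.1], which we reprove. The telescoping step is classical and appears within the first case of [4, 7]. The use of the distance to the solution set follows [2, 6, 13]. For whole-sequence convergence we examine steps at which that distance increases, an idea that underlies Maingé's lemma and the subsequence criteria of Saejung and Yotkaew [11] and He and Yang [5].

## 2 Preliminaries

We write $\operatorname{Fix}T:=\{x:Tx=x\}$ and $\operatorname{dist}(x,A):=\inf_{y\in A}\|x-y\|$, where $\|\cdot\|$ is the Euclidean norm. An operator $T:\mathbb{R}^k\to\mathbb{R}^k$ is *$\rho$-strongly quasi-nonexpansive* if $\operatorname{Fix}T\ne\emptyset$ and

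$$\|Tx-y\|^2\le\|x-y\|^2-\rho\|Tx-x\|^2\qquad(x\in\mathbb{R}^k,\ y\in\operatorname{Fix}T).$$

It satisfies the *demi-closedness (DC) principle* if $z_n\to z$ and $Tz_n-z_n\to0$ together imply $Tz=z$.

We use two textbook facts [1]: a real-valued convex function on $\mathbb{R}^k$ is continuous, and the fixed point set of a strongly quasi-nonexpansive operator is closed and convex. Thus $X$ is compact and convex, and $\mathcal S_\omega\neq\emptyset$. We write $F_\omega^*$ for the optimal value of (2).

The only other tool is the standard three-point inequality (see, e.g., [3]), whose proof we include.

**Proposition 2.1** *Let $h:\mathbb{R}^k\to\mathbb{R}$ be convex and let $z\in\mathbb{R}^k$. Then $\varphi:=h+\|\cdot-z\|^2$ has a unique minimizer $p$ over $X_0$, and*

$$\varphi(p)+\|p-y\|^2\le\varphi(y)\qquad(y\in X_0).$$

*Proof* A minimizer $p$ exists by compactness. For $y\in X_0$ and $t\in(0,1)$, convexity of $h$ and expansion of the square give

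$$\varphi(p)\le\varphi\big((1-t)p+ty\big)\le(1-t)\varphi(p)+t\varphi(y)-t(1-t)\|p-y\|^2.$$

Subtract $(1-t)\varphi(p)$, divide by $t$, and let $t\to0$. The resulting inequality also gives uniqueness. □

## 3 Algorithm and convergence result

We begin by recalling the method.

---

**Algorithm 1** (Ekkarntrong, Arunrat and Nimana [4])

**Initialization:** Fix weights $\omega_i>0$ with $\sum_{i\in\mathcal I}\omega_i=1$, stepsizes $\gamma_n>0$, and a point $x_1\in X_0$.

**Iterative step:** For $n=1,2,\dots$, set

$$x_{n,i}=\operatorname*{argmin}_{u\in X_0}\Big\{f_i(u)+\frac1{2\gamma_n}\|u-T_ix_n\|^2\Big\}\quad(i\in\mathcal I),\qquad x_{n+1}=\sum_{i\in\mathcal I}\omega_ix_{n,i}.$$

---

We make three comments on the algorithm.

(i) It is well defined by Proposition 2.1, and all the points $x_n$ and $x_{n,i}$ lie in $X_0$.

(ii) Zero weights are also allowed in [4]. A user of weight zero has no influence on $\{x_n\}$, so the results below apply once such users are deleted from $\mathcal I$.

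(iii) To solve (1) with unequal positive weights, run the algorithm with $f_i/\omega_i$ in place of $f_i$. Problem (2) then becomes problem (1).

The analysis uses the distance $d_n:=\operatorname{dist}(x_n,\mathcal S_\omega)$, together with the residual and the objective gap

$$r_n:=\sum_{i\in\mathcal I}\omega_i\big(\rho_i\|T_ix_n-x_n\|^2+\|x_{n,i}-T_ix_n\|^2\big),\qquad g_n:=\sum_{i\in\mathcal I}\omega_if_i(x_{n,i})-F_\omega^*.$$

The sequence $\{g_n\}$ is bounded, because each $f_i$ is bounded on $X_0$. We combine the residual and the gap into

$$e_n:=g_n+\frac{r_n}{2\gamma_n}.$$

**Lemma 3.1** *Assume* (A1)–(A3), *and let $\gamma_n\to0$ in Algorithm 1.*

(i) *For all $n\in\mathbb N$, we have $d_{n+1}^2\le d_n^2-2\gamma_ne_n$.*

(ii) *Let $J\subset\mathbb N$ be infinite, with $\limsup_{n\in J}e_n\le0$. Then, along some infinite subset of $J$, the points $x_n$, $x_{n,i}$ $(i\in\mathcal I)$ and $x_{n+1}$ all converge to the same point $x^*\in\mathcal S_\omega$.*

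*Proof* (i) Let $y\in\mathcal S_\omega$. Proposition 2.1 with $h=2\gamma_nf_i$ and $z=T_ix_n$, followed by (A1), gives

$$\begin{aligned}\|x_{n,i}-y\|^2+\|x_{n,i}-T_ix_n\|^2+2\gamma_n\big(f_i(x_{n,i})-f_i(y)\big)&\le\|T_ix_n-y\|^2\\&\le\|x_n-y\|^2-\rho_i\|T_ix_n-x_n\|^2.\end{aligned}$$

Averaging with the weights $\omega_i$ and using convexity of $\|\cdot\|^2$, we get

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\gamma_ne_n.$$

Now take the infimum over $y\in\mathcal S_\omega$.

(ii) By compactness, $x_n\to x^*\in X_0$ along an infinite subset of $J$. We take all limits along this subset. There $e_n$ is bounded above and $g_n$ is bounded, so

$$0\le r_n=2\gamma_n(e_n-g_n)\to0.$$

Since $\omega_i,\rho_i>0$, it follows that $T_ix_n-x_n\to0$ and $x_{n,i}-T_ix_n\to0$ for every $i$. Hence $x_{n,i}\to x^*$ and $x_{n+1}\to x^*$, and the DC principle gives $x^*\in X$. Finally, continuity of the $f_i$ and the inequality $g_n\le e_n$ give

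$$F_\omega(x^*)-F_\omega^*=\lim g_n\le\limsup e_n\le0.$$

Thus $x^*\in\mathcal S_\omega$. □

The main theorem now follows by summation. For equal weights it is [4, Theorem 3.2].

**Theorem 3.2** *Assume* (A1)–(A3), *and run Algorithm 1 with positive weights, $\gamma_n\to0$ and $\sum_n\gamma_n=+\infty$. Then there are a point $x^*\in\mathcal S_\omega$ and indices $n_1<n_2<\cdots$ such that*

(i) *$x_{n_p}\to x^*$ as $p\to\infty$;*

(ii) *$x_{n_p,i}\to x^*$ as $p\to\infty$, for every $i\in\mathcal I$.*

*Proof* Lemma 3.1(i) gives $2\sum_{n=1}^N\gamma_ne_n\le d_1^2$ for all $N$. As $\sum_n\gamma_n=+\infty$, this forces $\liminf_n e_n\le0$. Apply Lemma 3.1(ii) to a set of indices along which $e_n$ tends to its lower limit. □

The same lemma controls the whole sequence. For equal weights, the last assertion of the next theorem is [4, Theorem 3.3].

**Theorem 3.3** *Under the hypotheses of Theorem 3.2,*

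$$\operatorname{dist}(x_n,\mathcal S_\omega)\to0\qquad\text{and}\qquad x_{n,i}-x_n\to0\quad(i\in\mathcal I).$$

*If, in addition, some $f_i$ is strictly convex, then $\{x_n\}$ and every $\{x_{n,i}\}$ converge to the unique solution of* (2).

*Proof* Let $\varepsilon>0$. By Theorem 3.2, $d_n\le\varepsilon$ infinitely often. Suppose that also $d_n>\varepsilon$ infinitely often. Then the set

$$J:=\{n\in\mathbb N: d_n\le\varepsilon<d_{n+1}\}$$

is infinite, and $e_n<0$ on $J$ by Lemma 3.1(i). By Lemma 3.1(ii), $d_{n+1}\to0$ along an infinite subset of $J$, which contradicts the definition of $J$. Therefore $d_n\to0$.

Lemma 3.1(i) now gives $0\le r_n\le d_n^2-2\gamma_ng_n\to0$, so $x_{n,i}-x_n\to0$ for every $i$. If some $f_i$ is strictly convex, then so is $F_\omega$. Since $X$ is convex, $\mathcal S_\omega$ is then a single point. □

## 4 Numerical example

The following example can be computed exactly. It shows that $\mathcal S_\omega$ cannot be replaced by $\mathcal S$ in Theorems 3.2 and 3.3 unless the weights are equal.

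Let $\omega_1,\dots,\omega_m\ge0$ have sum $1$, and suppose that $\omega_j\neq1/m$ for some $j$. Take $k=1$, $X_0=[0,1]$ and $\gamma_n=1/n$, let every $T_i$ be the identity, and put

$$f_i(x)=\tfrac12(x-c_i)^2,\qquad c_j=1,\qquad c_i=0\quad(i\ne j).$$

Assumptions (A1)–(A3) and the stepsize conditions hold, and every $f_i$ is strictly convex. The solution sets are $\mathcal S=\{1/m\}$ and $\mathcal S_\omega=\{\omega_j\}$. The iteration reads

$$x_{n,i}=\frac{nx_n+c_i}{n+1}\in[0,1],\qquad x_{n+1}=\frac{nx_n+\omega_j}{n+1}.$$

Hence $n(x_n-\omega_j)$ is constant, and

$$x_n=\omega_j+\frac{x_1-\omega_j}{n}\to\omega_j.$$

Thus, whatever the starting point, no subsequence converges to the solution of (1). For instance, take $m=2$, $j=1$, $(\omega_1,\omega_2)=(3/4,1/4)$ and $x_1=1/2$. The iterates $x_n=\frac34-\frac1{4n}$ start at the solution of (1) and move monotonically to the solution of (2).

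## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
2. Cabot, A.: Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. **15**(2), 555–572 (2005)
3. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**(3), 538–543 (1993)
4. Ekkarntrong, N., Arunrat, T., Nimana, N.: Convergence of a distributed method for minimizing sum of convex functions with fixed point constraints. J. Inequal. Appl. **2021** (2021)
5. He, S., Yang, C.: Solving the variational inequality problem defined on intersection of finite level sets. Abstr. Appl. Anal. **2013**, 942315 (2013)
6. Helou, E.S., Simões, L.E.A.: $\epsilon$-subgradient algorithms for bilevel convex optimization. arXiv:1703.02648 (2017)
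7. Iiduka, H.: Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings. Math. Program. **159**, 509–538 (2016)
8. Iiduka, H.: Proximal point algorithms for nonsmooth convex optimization with fixed point constraints. Eur. J. Oper. Res. **253**(2), 503–513 (2016)
9. Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
10. Martinet, B.: Détermination approchée d'un point fixe d'une application pseudo-contractante. C. R. Acad. Sci. Paris **274A**, 163–165 (1972)
11. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
12. Sakurai, K., Jimba, T., Iiduka, H.: Iterative methods for parallel convex optimization with fixed point constraints. J. Nonlinear Var. Anal. **3**(2), 115–126 (2019)
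13. Solodov, M.: An explicit descent method for bilevel convex optimization. J. Convex Anal. **14**(2), 227–237 (2007)
14. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Butnariu, D., Censor, Y., Reich, S. (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier, Amsterdam (2001)
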